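# Finitely Generated Monoids of Public Announcements: The Burnside Problem, Embeddings, and Infinite Conversations

Claude

*Autonomous unpublished manuscript*

**Abstract.** For finitely many formulas, we consider the monoid generated by their public announcement operators and the sequences in which they can be truthfully announced in some model. Over K, and over S5 with at least two agents, we prove three results. First, there are three formulas such that every nonempty composite of their announcements is self-refuting, although they generate an infinite monoid and can be announced truthfully and informatively forever. Second, we determine exactly which languages are sets of truthful finite sequences, and which Rees quotients of finitely generated free monoids embed into the monoid of announcements. In both cases, the answer is given by the nonempty factor-closed languages in a class, defined by word games, that lies between $\mathrm{NSPACE}(n)$ and $\mathrm{DSPACE}(n^2)$. Finally, the sets of truthful infinite sequences are exactly the effective subshifts. In particular, some pair of formulas can be announced truthfully forever, but in no computable order. All three results hold for both state elimination and arrow elimination.

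## 1 Introduction

Dynamic epistemic logic describes how communication changes what agents know. Its simplest action is the *public announcement* of a formula $\varphi$. In *public announcement logic* (PAL), this action removes the states that falsify $\varphi$ (Plaza, 2007). In *believed public announcement logic* (BPAL), it removes the arrows into those states (Gerbrandy & Groeneveld, 1997; Ågotnes et al., 2018).

Yamada (2026) treats the announcement of $\varphi$ as an operator $U_\varphi$ on models. These operators form a monoid with zero $U_\bot$, in which success is the equation $U_\varphi^2=U_\varphi$ and self-refutation is the equation $U_\varphi^2=U_\bot$ (his Proposition 21). His Theorem 25 shows that if every model stabilizes after finitely many announcements of $\varphi$, then one bound works for all models. In other words, $U_\varphi$ then generates a finite monoid.

In this paper, we ask how far this finiteness theorem extends to several formulas. Suppose that every composite of finitely many announcements stabilizes finitely. Must they generate a finite monoid? This is the *Burnside problem* for public announcements. To answer it, we determine which sets of *conversations*, that is, sequences of announcements that are truthful in some pointed model, a finite family of formulas can have.

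We work over K, or over S5 with at least two agents. On the algebraic side, Theorem 12 characterizes the sets of finite conversations, together with the Rees quotients of free monoids that announcements can generate. Every nonempty factor-closed context-sensitive language occurs, and every language that occurs is decidable in quadratic space. Theorem 13 then gives a negative answer to the Burnside problem. The monoid can be infinite even if every composite, announced twice, extinguishes every model. Proposition 14 gives hypotheses under which the answer is positive (see Table 1).

On the dynamic side, Theorem 16 identifies the sets of infinite conversations with the effective subshifts. Corollary 18 shows that finite stabilization is undecidable even for the composites of two fixed formulas. Its decidability for arbitrary formulas was asked by Yamada (2026, Section 5).

**Table 1.** Finiteness of the monoid generated by finitely many announcements.

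| Generators | Assumption on every composite $U$ | Always finite? |
|---|---|---|
| One formula | Finite stabilization | Yes (Yamada, 2026) |
| Arbitrary | $U^2=U$ | Yes |
| Monotone in PAL | Finite stabilization | Yes |
| Modal depth at most 1, over K | Some power of $U$ is $U_\bot$ | Yes |
| Two formulas | $U^2=U_\bot$ | Yes |
| Three formulas | $U^2=U_\bot$ | **No** |
| Two formulas | $U^3=U_\bot$ | **No** |

Among earlier results, Miller and Moss (2005) prove undecidability of satisfiability for logics with iterated announcements. Ågotnes et al. (2018, Proposition 7) realize any infinite sequence of truth values under one iterated announcement, and Yamada (2027, Theorem 28) does so for knowledge, belief, and possibility. In the latter two results, the sequence is stored in a suitably chosen model. An equation between operators requires more, since the formulas must exclude a forbidden sequence at every state of every model.

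Van Benthem et al. (2009) restrict sequences of announcements by protocols supplied with the model. Our results say which protocols a finite family of formulas can enforce on its own. For more general actions, Aucher et al. (2014) obtain regular structures from propositional event models, and Klein and Rendsvig (2017) prove Turing completeness. Theorem 16 is similar in spirit to the realization of effective systems inside multidimensional shifts of finite type (Hochman, 2009).

Several ingredients are borrowed. The abstract monoid in Theorem 13(1) is that of Morse and Hedlund (1944). Storing data in chains that announcements shorten goes back to Miller and Moss (2005). Lemma 6 adapts modal tableaux (Halpern & Moses, 1992; Lutz, 2006), and Lemma 7 is Savitch's (1970) halving argument in game form (Chandra et al., 1981). The passage to S5 uses the parity coding from Yamada (2026, Theorem 24(4)).

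Section 2 fixes the definitions. Section 3 treats algebraic properties and contains the main construction. Section 4 treats dynamic properties, and Section 5 lists open questions.

## 2 Basic definitions

Fix a nonempty finite set $G$ of agents. Formulas are built from countably many proposition letters by $\neg$, $\land$, and $\Box_i$ for $i\in G$. We write $\operatorname{md}$ for modal depth. K is the class of all frames, and S5 is the class of frames whose relations are equivalence relations.

For a model $M=(W,\{R_i\}_{i\in G},V)$, the model $U_\varphi(M)$ in PAL is the possibly empty induced submodel on $\llbracket\varphi\rrbracket_M$. In BPAL, it is obtained by replacing each $R_i$ with $R_i\cap(W\times\llbracket\varphi\rrbracket_M)$. We write $\preceq$ for the induced submodel relation. Two operators are *equal over* a class of frames if they agree on all models based on that class.

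The relativization $\psi^\alpha$ fixes proposition letters, commutes with the Boolean connectives, and satisfies $(\Box_i\psi)^\alpha=\Box_i(\alpha\to\psi^\alpha)$.

**Definition 1** (Conversations). Let $\Sigma$ be a finite nonempty alphabet and $\Phi=(\varphi_a)_{a\in\Sigma}$ a *family* of formulas. For $w\in\Sigma^*$, define
$$U_\varepsilon=U_\top,\qquad U_{wa}=U_{\varphi_a}\circ U_w,\qquad \theta_\varepsilon=\top,\qquad \theta_{wa}=\theta_w\land\varphi_a^{\theta_w}.$$
The word $w$ is *truthful* at a pointed model if $\theta_w$ holds there. It is a *conversation* if it is truthful at some pointed model of the class considered. The set of conversations is $L(\Phi)$. A *composite* is an operator $U_w$ with $w\neq\varepsilon$. The family is *faithful* if distinct conversations give distinct operators.

**Lemma 2.** *Over K and over S5, both in PAL and BPAL, $U_w=U_{\theta_w}$, and $U_\alpha=U_\beta$ iff $\alpha\leftrightarrow\beta$ is valid.*

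*Proof.* By Yamada (2026, Lemma 9) and relativization, $U_\beta\circ U_\alpha=U_{\alpha\land\beta^\alpha}$ in both logics. This gives the first assertion.

By his Lemma 10, $U_\alpha=U_\beta$ amounts to the validity of $\alpha\leftrightarrow\beta$ in PAL, and of every $\Box_i(\alpha\leftrightarrow\beta)$ in BPAL. These conditions agree over S5 by reflexivity. They agree over K because any state can be given a fresh predecessor. ∎

Thus PAL and BPAL have the same *announcement monoid*, whose product we write in temporal order. All proofs below use PAL.

We have $w\in L(\Phi)$ iff $U_w\neq U_\bot$. A composite $U_w$ is *successful* if $U_{ww}=U_w$, *self-refuting* if $U_{ww}=U_\bot$, and *finitely stabilizing* if $U_{w^N}=U_{w^{N+1}}$ for some $N$.

A *factor* of a word is a contiguous subword. Since K and S5 are closed under submodels, $L(\Phi)$ is factor-closed. It always contains $\varepsilon$.

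**Definition 3** (Rees quotient). For a nonempty factor-closed $L\subseteq\Sigma^*$, let $S(L)$ be the quotient of the free monoid $\Sigma^*$ that identifies all words outside $L$ and makes no other identification.

We call a language *context-sensitive* if it belongs to $\mathrm{NSPACE}(n)$. Letters of words are indexed from $0$.

**Definition 4** (Word games). A *word game* consists of finite nonempty sets $\Gamma$ and $B$ and a set of *moves* $(x,j,b,y)$, where $x,y\in\Gamma^n$ for some $n\geq1$, $0\leq j<n$, and $b\in B$.

In a round at position $x$, Refuter chooses a *challenge* $(j,b)$. Prover must answer with a new position $y$ such that $(x,j,b,y)$ is a move. She loses if there is none.

- The *code* of a move is the word $(x_t,\mu_t,y_t)_{t<n}$, where $\mu_j=b$ and every other $\mu_t$ is a dummy symbol $-$. The game is *regular*, or *context-sensitive*, if its set of codes is.
- The game *decides* $L\subseteq\Sigma^*$, where $\Sigma\subseteq\Gamma$, if there is an integer $c\geq1$ with the following property for all nonempty $w\in\Sigma^*$. If $w\in L$, Prover can play forever from $w$. If $w\notin L$, Refuter can make her lose within $c|w|$ rounds.
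- $\mathrm{LG}$ is the class of languages decided by context-sensitive word games.

Thus $\mathrm{LG}$ describes alternating computations with linear space, linearly many rounds, and linearly many choices for the universal player in each round.

## 3 Algebraic properties

We first show that sets of conversations belong to $\mathrm{LG}$ and put games into a normal form (Section 3.1). We then turn games into announcements (Section 3.2) and derive the embedding theorem (Section 3.3).

### 3.1 Word games

**Lemma 5.** $\mathrm{NSPACE}(n)\subseteq\mathrm{LG}\subseteq\mathrm{DSPACE}(n^2)$.

*Proof.* For the first inclusion, take the moves $(x,j,b,x)$ with $x\in L$. For the second, search the first $cn$ levels of the game tree depth first. The stack has $O(n)$ entries of $O(n)$ bits, and a move can be tested in space $O(n^2)$ by Savitch's theorem. ∎

**Lemma 6** (Upper bound). *Over K and over S5, for every family $\Phi$ and formula $\chi$, the language $\{w:\chi\land\theta_w\text{ is satisfiable}\}$ belongs to $\mathrm{LG}$.*

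*Proof.* Let $B$ be the set of subformulas of $\chi$ and of the $\varphi_a$, and let $\kappa$ be their largest modal depth. For $w=a_0\cdots a_{n-1}$, write $\theta_t$ for $\theta_{a_0\cdots a_{t-1}}$.

*The game.* A *history* is a sequence $H=(H_t)_{t<n}$ of subsets of $B$ that respect the truth tables of $\neg$ and $\land$ and all contain the same proposition letters. It is *alive at* $t\leq n$ if $\varphi_{a_s}\in H_s$ for all $s<t$. Over S5, we also require that $\Box_i\psi\in H_t$ implies $\psi\in H_t$ whenever $H$ is alive at $t$.

From $w$, whatever the challenge, Prover must move to a position $(w,H)$ such that $H$ is alive at $n$ and $\chi\in H_0$. Such a position is a word of length $n$ over $\Sigma\times2^B$.

At $(w,H)$, a challenge $(t,\Box_i\psi)$ is *real* if $\Box_i\psi\notin H_t$. After any other challenge, Prover repeats the position. A real challenge must be answered by $(w,H')$, where $H'$ is alive at $t$, $\psi\notin H'_t$, and the following holds for all $s<n$ and $\Box_i\xi\in B$.

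- Over K: if $\Box_i\xi\in H_s$ and $H'$ is alive at $s$, then $\xi\in H'_s$.
- Over S5: $\Box_i\xi\in H_s$ iff $\Box_i\xi\in H'_s$.

These conditions can be tested in linear space. If $\chi\land\theta_w$ is satisfiable in $M$, Prover plays forever by using the histories $H_t=\{\psi\in B:M,v\models\psi^{\theta_t}\}$ of states $v$ of $M$.

*The converse.* Suppose that Prover can survive $1+\kappa n$ rounds. Build a tree whose root carries her first history. For each real challenge $(t,\Box_i\psi)$ at a node of depth less than $\kappa n$, add an *$i$-child* carrying her answer. Over S5, omit the $i$-children of $i$-children.

Over K, let $R_i$ be the $i$-child relation. Over S5, let it be the equivalence relation generated by that relation, so that each class consists of a top node and its $i$-children. Read the valuation from the histories.

For a node $v$ of depth $h$ with history $H$, and for $t<n$ and $\psi\in B$, we claim that
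$$\kappa t+\operatorname{md}(\psi)\leq\kappa n-h\quad\Longrightarrow\quad\bigl(v\models\psi^{\theta_t}\iff\psi\in H_t\bigr).$$
We use induction on $t$ and then on $\psi$. If $\kappa t\leq\kappa n-h$, the claim for times before $t$ shows that $v\models\theta_t$ iff $H$ is alive at $t$.

Only the case $\psi=\Box_i\xi$ needs an argument. Here $h<\kappa n$, and every $i$-successor of $v$ has depth at most $h+1$. The induction hypothesis therefore applies to $\theta_t$ and $\xi^{\theta_t}$ at these successors.

If $\Box_i\xi\in H_t$, then every $i$-successor alive at $t$ has $\xi$ in its $t$th set. Over K this is the rule for answers. Over S5 it follows from agreement within the class and the extra condition on histories. If $\Box_i\xi\notin H_t$, the challenge $(t,\Box_i\xi)$ supplies a successor satisfying $\theta_t\land\neg\xi^{\theta_t}$. This challenge is made at $v$ over K, and at the top of the class over S5.

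This proves the claim, so the root satisfies $\chi\land\theta_w$. Hence the game decides the language with $c=\kappa+1$. ∎

**Lemma 7** (Regular games). *Every $L\in\mathrm{LG}$ is decided by a regular word game.*

*Proof.* Take a context-sensitive game deciding $L$ with constant $c$, and a nondeterministic linear bounded automaton accepting its codes. Write its configurations on inputs of length $n$ as words in $\Delta^n$, and choose $g\geq1$ with $|\Delta|\leq2^g$.

A *claim* is a triple $(C,D,h)$ with $C,D\in\Delta^n$ and $0\leq h\leq gn$. It is *true* if $D$ is reachable from $C$ in at most $2^h$ steps. We write $h$ in unary, with up to $g$ strokes per cell.

The new positions are old positions, claims, and pairs of these, written on parallel tracks. Challenges carry one extra bit. The moves are as follows.

1. At an old position $x$ with challenge $(j,b)$, Prover chooses a pair $(y,(C,D,gn))$. Here $C$ is the initial configuration on the code of $(x,j,b,y)$, and $D$ is accepting.
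2. At a pair, she moves to the component selected by the extra bit.
3. At $(C,D,h+1)$, she chooses a pair $((C,C',h),(C',D,h))$.
4. At $(C,D,0)$, she repeats the position if the claim is true, and has no move otherwise.

A finite automaton can check each rule. Prover can play forever from a true claim. From a false claim $(C,D,h)$, Refuter wins within $2h+1$ rounds by always selecting a false component. In rule 1, Prover can supply a true claim exactly when $(x,j,b,y)$ is an old move.

Hence she can play forever from $w\in L$. From $w\notin L$, Refuter follows his old strategy until a false claim appears, and then selects that claim. He wins within $2cn+2gn+1$ rounds. ∎

In the *$k$-shrinking version* of a word game, the last letter of the position is deleted after every $k$ rounds. Prover wins when the position becomes empty.

**Lemma 8** (Shrinking games). *For every $L\subseteq\Sigma^*$ in $\mathrm{LG}$, there are a regular word game and $k\geq1$ such that a nonempty $w\in\Sigma^*$ belongs to $L$ iff Prover wins the $k$-shrinking version from $w$.*

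*Proof.* Take a regular game on $\Gamma$ deciding $L$ with constant $c$, and put $k=2c+1$. The new alphabet is
$$\bigl((\Gamma\cup\Gamma^2)\times\{0,\dots,2c\}\bigr)\cup\{\star\},$$
where $\gamma\in\Gamma$ is identified with $(\gamma,0)$. A *packing* of $x\in\Gamma^n$ in *phase* $i$ is a word $(u_0,i)\cdots(u_{m-1},i)$ such that $u_0\cdots u_{m-1}=x$ and all two-letter cells precede all one-letter cells. It has $2m-n$ one-letter cells.

Challenges carry an extra bit, which selects the first or last letter of the challenged cell. Thus Refuter can make any old challenge. The moves are as follows.

1. In phase $i<2c$, Prover makes an old move, keeps the shape of the packing, and increases the phase by one.
2. In phase $2c$, if there are at least two one-letter cells, she moves to $z\star$. Here $z$ is the packing of the same word with length $m-1$ and phase $0$.
3. In phase $2c$ with fewer one-letter cells, and also at $\star^m$, she moves to $\star^m$.

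For rule 1, an automaton runs the old automaton on one or two letters per cell. For rule 2, it remembers one letter. Hence the game is regular.

From a word of length $n$, the shrinking version simulates $2c$ old rounds at each of the lengths $n,n-1,\dots,\lceil n/2\rceil$. Prover wins iff she survives these rounds. There are $2c(\lfloor n/2\rfloor+1)\geq cn$ of them, so she wins iff $w\in L$. ∎

### 3.2 From games to announcements

Fix a nonempty factor-closed $L\in\mathrm{LG}$. Take $\Gamma$, $B$, and $k$ from Lemma 8, and let $(Q,q_0,\delta,Q_{\mathrm{acc}})$ be a deterministic automaton accepting the codes of moves. Until Lemma 11, we work over K and use the modalities $\Box,\Diamond$ of one agent.

The idea is that a state spells a word over time. It points to labelled chains, called *fuses*, and each announcement removes the end of every fuse. The state *shows* the label of the fuse that is just running out. A tree of such states can spell a strategy for Prover.

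The presence of a state guarantees only that it obeyed the earlier announcements. This is why the words must shrink as we go down the tree. Finally, every state, including every auxiliary state, must see a strategy for the conversation so far in order to survive.

**Records.** A *record* $d$ has six fields:
$$d.\mathrm{let}\in\Gamma\cup\{\#\},\qquad d.\mathrm{mark}\in B\cup\{-\},\qquad d.\mathrm{in},\,d.\mathrm{out}\in Q,$$
and two Boolean flags $d.\mathrm{first}$ and $d.\mathrm{last}$. It is *blank* if $d.\mathrm{let}=\#$. We use three relations between records.

- $\mathrm{Step}(d,e)$ holds if $e.\mathrm{in}=d.\mathrm{out}$ and, when $d$ is not blank, $d.\mathrm{last}$ holds iff $e$ is blank.
- $\mathrm{Move}(d,e)$ holds if $d$ is blank, or if all of the following hold:
  - $e$ is not blank and has the same flags as $d$;
  - $e.\mathrm{out}=\delta\bigl(e.\mathrm{in},(d.\mathrm{let},e.\mathrm{mark},e.\mathrm{let})\bigr)$;
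  - $e.\mathrm{first}$ implies $e.\mathrm{in}=q_0$, and $e.\mathrm{last}$ implies $e.\mathrm{out}\in Q_{\mathrm{acc}}$.
- $\mathrm{Cut}(d,e)$ holds if $d$ is blank, or if both of the following hold:
  - $e.\mathrm{first}=d.\mathrm{first}$;
  - $e.\mathrm{let}=\#$ when $d.\mathrm{last}$ holds, and $e.\mathrm{let}=d.\mathrm{let}$ otherwise.

**Formulas.** Choose satisfiable, pairwise inconsistent propositional formulas $r,s_0,\dots,s_k$, and $f_d$ for each record $d$. We call them *sorts*, and put $f=\bigvee_d f_d$. The $f$-states are called *fuses* and the $r$-states *roots*.

For a propositional formula $\sigma$, abbreviate $\Box_\sigma\chi:=\Box(\sigma\to\chi)$ and $\Diamond_\sigma\chi:=\Diamond(\sigma\land\chi)$. Put $A_i\chi:=\Box_{s_1}\cdots\Box_{s_i}\chi$, with $A_0\chi:=\chi$. Define
$$\mathsf{now}_d:=\Diamond_{f_d}\Box_f\bot,\qquad \mathsf{show}_d:=\mathsf{now}_d\land\bigwedge_{e\neq d}\neg\mathsf{now}_e.$$
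A state *shows* $d$ if it satisfies $\mathsf{show}_d$, so it shows at most one record. For a property $P$ of records, $\mathsf{Show}(P)$ is the disjunction of the $\mathsf{show}_d$ such that $d$ has $P$.

For $i<k$, $a\in\Sigma$, and records $e$, define in order:

$$\begin{aligned}
\mathsf{Loc}_i&:=\Bigl(\bigvee_d\bigl(\mathsf{show}_d\land\Box_{s_{i+1}}\mathsf{Show}(\mathrm{Move}(d,\cdot))\bigr)\Bigr)\\
&\qquad\land\Bigl(\mathsf{Show}(\text{blank})\lor\bigwedge_{b\in B}\Diamond_{s_{i+1}}\mathsf{Show}(\mathrm{mark}=b)\Bigr),\\
\mathsf{Loc}_k&:=\Bigl(\bigvee_d\bigl(\mathsf{show}_d\land\Box_{s_0}\mathsf{Show}(\mathrm{Cut}(d,\cdot))\bigr)\Bigr)\land\Diamond_{s_0}\top,\\
\mathsf{Check}&:=\bigwedge_{j\leq k}A_j\mathsf{Loc}_j,\\
\mathsf{Start}_a&:=\Diamond_{s_0}\mathsf{Show}(\text{first and not blank})\land\Box_{s_0}\bigl(\mathsf{Check}\land\mathsf{Show}(\mathrm{let}\in\{a,\#\})\bigr),\\
\mathsf{Cert}_a&:=\Diamond_r\bigl(\mathsf{Start}_a\land\Box_{s_0}\mathsf{Show}(\mathrm{last})\bigr),\\
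\mathsf{next}_{a,e}&:=\Diamond_{f_e}\bigl(\mathsf{Cert}_a\land\Diamond_f\top\land\Box_f\Box_f\bot\bigr),\\
\mathsf{Keep}_a&:=\bigwedge_{j\leq k}A_j\Bigl(\mathsf{Cert}_a\land\bigvee_{\mathrm{Step}(d,e)}(\mathsf{show}_d\land\mathsf{next}_{a,e})\Bigr).
\end{aligned}$$

The family $\Phi$ consists of the formulas
$$\begin{aligned}
\varphi_a:={}&\mathsf{Cert}_a\land(f\to\Diamond_f\top)\land\bigl(s_0\to(\mathsf{Check}\land\mathsf{Keep}_a)\bigr)\\
&\land\Bigl(r\to\bigl(\mathsf{Start}_a\land\Box_{s_0}(\neg\mathsf{Show}(\mathrm{last})\land\mathsf{Keep}_a)\bigr)\Bigr).
\end{aligned}$$

Given a model $M$ and a word $a_0\cdots a_{n-1}$, write $M_t=U_{a_0\cdots a_{t-1}}(M)$. A state satisfies a formula *at time $t$* if it belongs to $M_t$ and satisfies the formula there.

**Lemma 9** (Forbidden words). *If $U_w(M)$ is nonempty for some model $M$, then $w\in L$.*

*Proof.* We may assume that $w=a_0\cdots a_{n-1}$ with $n\geq1$. The *block* of an $s_0$-state $z$ consists of the endpoints of the paths $z\to v_1\to\cdots\to v_i$ in $M$, where $0\leq i\leq k$ and each $v_j$ has sort $s_j$.

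*Two observations.* Let $z$ be an $s_0$-state of $M_T$, where $T\leq n$.

**(A)** The block of $z$ is contained in $M_T$.

Indeed, suppose that the block is contained in $M_t$, with $t<T$. Since $z$ satisfies $\mathsf{Keep}_{a_t}$ at time $t$, every state of the block satisfies $\mathsf{Cert}_{a_t}$ then. At states of sorts $s_1,\dots,s_k$, this is equivalent to $\varphi_{a_t}$. Hence the block is contained in $M_{t+1}$.

**(B)** If $t<T$ and a state of the block shows $d$ at time $t$ and $e$ at time $t+1$, then $\mathrm{Step}(d,e)$.

By $\mathsf{Keep}_{a_t}$, the state satisfies $\mathsf{next}_{a_t,e'}$ at time $t$ for some $e'$ with $\mathrm{Step}(d,e')$. The witnessing fuse satisfies $\varphi_{a_t}$, while all its fuse successors falsify it. The state therefore satisfies $\mathsf{now}_{e'}$ at time $t+1$, so $e=e'$.

*Extracting a strategy.* For $1\leq m\leq n$, say that a state *spells* $x\in\Gamma^m$ if:

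- at each time $t<m$, it shows a record with letter $x_t$;
- the flag first is set at time $0$;
- the flag last is set at time $m-1$ and at no earlier time.

We claim that if an $s_0$-state $z$ spells $x\in\Gamma^m$ and satisfies $\mathsf{Check}$ at time $m-1$, then Prover wins the shrinking game from $x$.

We use induction on $m$. Since $z\in M_{m-1}$, it also satisfies $\mathsf{Check}$ at all earlier times. By (A), every $s_i$-state of its block satisfies $\mathsf{Loc}_i$ at all times $t<m$. Prover ensures that after $i\leq k$ rounds, the position is spelled by an $s_i$-state of the block.

Suppose that $i<k$, that such a state $v$ spells $y$, and that the challenge is $(j,b)$. By $\mathsf{Loc}_i$ at time $j$, some $s_{i+1}$-successor $v'$ of $v$ shows mark $b$ at that time. This state belongs to the block. Hence at every time $t<m$, the states $v$ and $v'$ show records $d_t$ and $e_t$ with $\mathrm{Move}(d_t,e_t)$. In particular, $v'$ spells a word $y'\in\Gamma^m$.

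By Move and (B), the fields in and out of $e_0,\dots,e_{m-1}$ form an accepting run on $(y_t,e_t.\mathrm{mark},y'_t)_{t<m}$. This word is therefore the code of a move. Its unique mark is $b$ at position $j$, so $y'$ is a legal answer.

After $k$ rounds, an $s_k$-state $v$ spells the position $y$. If $m=1$, Prover has won. Otherwise, $\mathsf{Loc}_k$ at time $m-1$ gives an $s_0$-successor $z'\in M_{m-1}$ of $v$. By Cut, $z'$ shows letter $y_t$ at each time $t\leq m-2$, has the flag first at time $0$, and shows a blank record at time $m-1$.

By (B), applied to $z'$, its flag last is set at time $m-2$ and no earlier. Thus $z'$ spells $y_0\cdots y_{m-2}$. It satisfies $\mathsf{Check}$ at time $m-2$ because it belongs to $M_{m-1}$. The induction hypothesis proves the claim.

*Finding the initial position.* Since $M_n$ is nonempty, $\mathsf{Cert}_{a_{n-1}}$ holds somewhere at time $n-1$. Let $\rho\in M_{n-1}$ be a witnessing root. It satisfies $\mathsf{Start}_{a_t}$ at every time $t<n$. At time $0$, it therefore has an $s_0$-successor $z$ showing a nonblank record with the flag first.

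If $t<n-1$ and $z\in M_t$, then the truth of $\varphi_{a_t}$ at $\rho$ gives $\mathsf{Check}\land\mathsf{Keep}_{a_t}$ at $z$. Since $\mathsf{Keep}_{a_t}$ implies $\mathsf{Cert}_{a_t}$, the state $z$ survives. Hence $z\in M_{n-1}$.

The conditions on $\rho$ now show that, at every time $t<n$, the state $z$ satisfies $\mathsf{Check}$ and shows a letter in $\{a_t,\#\}$. They also show that its flag last is set exactly when $t=n-1$. By (B) and induction on $t$, none of these records is blank. So $z$ spells $w$, and the claim and Lemma 8 give $w\in L$. ∎

**Lemma 10** (Permitted words). *For every $w\in L$, there is a finite model $M$ such that, for all $u\in\Sigma^*$, $U_u(M)$ is nonempty iff $u$ is a prefix of $w$.*

*Proof.* Let $w=a_0\cdots a_{n-1}$.

*Strategy trees.* For $0\leq\alpha\leq\beta<n$, the factor $a_\alpha\cdots a_\beta$ belongs to $L$. Fix a winning strategy for Prover from this factor, and form its finite tree of plays, with arrows from nodes to their children.

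The top node $z_{\alpha,\beta}$ has sort $s_0$ and carries the factor. For $i<k$, an $s_i$-node has one $s_{i+1}$-child for each challenge, carrying Prover's answer. An $s_k$-node has a single $s_0$-child, carrying the shortened word. Nodes with the empty word have no children.

Let $v$ be a node of this tree, carrying a word $y$ of length $m$. Assign to it records $d_0(v),\dots,d_n(v)$ as follows.

- The letter of $d_t(v)$ is $y_{t-\alpha}$ if $\alpha\leq t<\alpha+m$, and $\#$ otherwise.
- The flag first is set iff $t=\alpha$. The flag last is set iff $m\geq1$ and $t=\alpha+m-1$.
- If $v$ has sort $s_0$, the mark is always $-$, and in and out are always $q_0$.
- Otherwise, $v$ was reached by a move. During $\alpha\leq t<\alpha+m$, the fields mark, in, and out follow the code of that move and the accepting run on it. At other times, the mark is $-$. The fields in and out equal $q_0$ before this interval and the final state of the run after it.

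Consecutive records of a node satisfy Step. The $t$th records of a node and its child satisfy Cut if the child has sort $s_0$, and Move otherwise.

*The model.* Take the disjoint union of these trees and add the following states and arrows.

- For each record $d$ and $0\leq h\leq n$, add a fuse $(d,h)$ of sort $f_d$. Add an arrow $(d,h)\to(d,h-1)$ if $h>0$.
- For each tree node $v$ and $h\leq n$, add an arrow $v\to(d_h(v),h)$.
- For each $\beta<n$, add a root $\rho_\beta$ with arrows to all $z_{\alpha,\beta}$.
- Add an arrow from every state to every root.

Define the *lifetime* of a tree node as above to be $\alpha+m$, that of $(d,h)$ to be $h$, and that of $\rho_\beta$ to be $\beta$. We prove the following by induction on $t\leq n$:

$(*)$ $M_t$ contains every state of lifetime at least $t$, and no fuse or root of smaller lifetime.

This is clear for $t=0$. Assume it for $t<n$, and evaluate all formulas in $M_t$.

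*(i) Records.* The fuses without a fuse successor are exactly the $(d,t)$. Hence every remaining tree node $v$ shows $d_t(v)$.

*(ii) Check.* Let $z$ be an $s_0$-node of lifetime greater than $t$. All nodes of its block have the same lifetime, and the children of its $s_k$-nodes have lifetime at least $t$. So all these nodes remain. If an $s_i$-node of the block with $i<k$ shows a nonblank record, its child for the challenge $(t-\alpha,b)$ shows mark $b$. Together with Move and Cut, this gives $\mathsf{Check}$ at $z$.

*(iii) Roots.* Let $\beta\geq t$. Each $z_{\alpha,\beta}$ has lifetime $\beta+1>t$. It shows letter $a_t$ if $\alpha\leq t$, and $\#$ otherwise. The node $z_{t,\beta}$ has the flag first. Thus $\rho_\beta$ satisfies $\mathsf{Start}_a$ exactly for $a=a_t$.

All $s_0$-successors of $\rho_\beta$ have the flag last if $\beta=t$, and none has it if $\beta>t$. Therefore $\mathsf{Cert}_{a_t}$ holds everywhere, with witness $\rho_t$. For $a\neq a_t$, the formula $\mathsf{Cert}_a$ holds nowhere.

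*(iv) Keep.* At every remaining tree node $v$, the fuse $(d_{t+1}(v),t+1)$ witnesses $\mathsf{next}_{a_t,d_{t+1}(v)}$. Hence $\mathsf{Keep}_{a_t}$ holds at every remaining $s_0$-node.

By (ii)–(iv), $\varphi_{a_t}$ holds at every state of lifetime greater than $t$. It fails at $\rho_t$ and at the fuses $(d,t)$. This proves $(*)$ for $t+1$.

The fuses $(d,n)$ survive every prefix of $w$. By (iii), the first deviation from $w$ empties the model. Any announcement after $w$ also empties it, since $M_n$ has no roots. ∎

**Lemma 11** (Transfer to S5). *If $|G|\geq2$, there is a family $\Phi^\circ$ for which Lemma 9 holds, and for which Lemma 10 holds with a possibly infinite S5 model.*

*Proof.* Fix distinct agents $1,2$ and a letter $p$ not occurring in $\Phi$. Define $\chi^\circ$ by fixing proposition letters, commuting with the Boolean connectives, and putting
$$(\Box\chi)^\circ:=\bigl(p\to\Box_1(\neg p\to\chi^\circ)\bigr)\land\bigl(\neg p\to\Box_2(p\to\chi^\circ)\bigr).$$
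For a model $N$, let $N^\circ$ be the one-agent model with the same states and valuation and the following arrows: the $1$-arrows from $p$-states to $\neg p$-states, and the $2$-arrows from $\neg p$-states to $p$-states.

Then $N,v\models\chi^\circ$ iff $N^\circ,v\models\chi$. Moreover, the map $N\mapsto N^\circ$ commutes with restriction to a set of states. Hence the same states survive a word under $\Phi^\circ=(\varphi_a^\circ)_a$ in $N$ and under $\Phi$ in $N^\circ$. This transfers Lemma 9.

Given $M$ from Lemma 10, let the states of $N$ be the finite paths in $M$. Make $p$ true at the paths of even length, and evaluate the other letters at the endpoint.

A $1$-class consists of a path of even length and its one-step extensions. A $2$-class consists of a path of odd length and its one-step extensions, or of a single path of length zero. The other agents have the identity relation.

Then $N$ is an S5 model and, apart from $p$, the model $N^\circ$ is the unravelling of $M$. So each $\theta_u$ is satisfiable in $N^\circ$ iff it is satisfiable in $M$. This transfers Lemma 10. ∎

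### 3.3 Embeddings and the Burnside problem

**Theorem 12** (Embedding). *Let $L\subseteq\Sigma^*$ be nonempty and factor-closed. Over K, and over S5 with $|G|\geq2$, the following are equivalent in either PAL or BPAL:*

1. *$S(L)$ embeds into the announcement monoid.*
2. *$L=L(\Phi)$ for some family $\Phi$.*
3. *$L=L(\Phi)$ for some faithful family $\Phi$.*
4. *$L\in\mathrm{LG}$.*

*In particular, these conditions hold if $L$ is context-sensitive, and they imply $L\in\mathrm{DSPACE}(n^2)$.*

*Proof.* *(4)⇒(3).* Take the family from Section 3.2, using Lemma 11 over S5. Lemmas 9 and 10 give $L(\Phi)=L$. If $u,w\in L$ are distinct, we may assume that $u$ is not a prefix of $w$. The model for $w$ in Lemma 10 then separates $U_u$ from $U_w$.

*(3)⇒(1) and (3)⇒(2).* Under (3), we have $U_u=U_w$ iff $u=w$ or both words lie outside $L$. Thus $\Phi$ generates a copy of $S(L)$. Condition (2) is immediate.

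*(2)⇒(4).* Apply Lemma 6 with $\chi=\top$.

*(1)⇒(4).* The case $L=\Sigma^*$ follows from Lemma 5, so fix $z\notin L$. Choose $\varphi_a$ so that $U_{\varphi_a}$ is the image of $a$ under the embedding. Then $w\in L$ iff $U_w\neq U_z$. Since $U_z=U_{wz}$, the formula $\theta_z\to\theta_w$ is valid. Hence $w\in L$ iff $\neg\theta_z\land\theta_w$ is satisfiable, and Lemma 6 applies.

The last assertion follows from Lemma 5. ∎

The assumption $|G|\geq2$ is needed over S5. With one agent, there are only finitely many inequivalent formulas in finitely many letters, so every family generates a finite monoid.

Lowering the quadratic space bound would improve Savitch's theorem for linear space. To see this, let $K\subseteq\Sigma^*$ be context-sensitive and let $c$ be a new letter. The words with no factor $cuc$ such that $u\in\Sigma^*\setminus K$ form a factor-closed context-sensitive language. For $u\in\Sigma^*$, this language contains $cuc$ iff $u\in K$. Taking $K$ to be PSPACE-complete also gives one fixed family for which deciding $U_w=U_\bot$ is PSPACE-complete.

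**Theorem 13** (Burnside problem). *Over K, and over S5 with $|G|\geq2$, both in PAL and BPAL:*

1. *There are three formulas whose announcements generate an infinite monoid in which every composite is self-refuting.*
2. *No two formulas have this property.*
3. *There are two formulas whose announcements generate an infinite monoid in which every composite $U$ satisfies $U^3=U_\bot$.*

*Proof.* *(1).* Let $L$ be the set of words over three letters with no factor $ww$, where $w\neq\varepsilon$. It is factor-closed and decidable in linear space. It is infinite, since there is an infinite square-free word over three letters (Thue, 1906).

Take a faithful family with $L(\Phi)=L$. The operators $U_w$ for $w\in L$ are pairwise distinct. For every nonempty $w$, we have $ww\notin L$, so $U_{ww}=U_\bot$.

*(2).* Every binary word of length four contains a square. If all composites are self-refuting, then $U_w=U_\bot$ whenever $|w|\geq4$, so the monoid is finite.

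*(3).* Argue as in (1) with cube-free binary words. An infinite such word exists by Thue (1906). ∎

In (1), every model has stabilization rank at most two under every composite. The next proposition shows that two cannot be replaced by one. Its first two parts are standard semigroup arguments. For the first, compare Green and Rees (1952).

**Proposition 14** (Finiteness). *Over K or S5, a family $\Phi$ generates a finite monoid in each of the following cases:*

1. *Every composite is successful.*
2. *Every $U_{\varphi_a}$ is monotone with respect to $\preceq$ in PAL, and every composite is finitely stabilizing.*
3. *The class is K, every $\varphi_a$ has modal depth at most one, and every composite has a power equal to $U_\bot$.*

*Proof.* *(1).* We have $U_{auau}(M)\preceq U_{aua}(M)\preceq U_{au}(M)$, and the outer terms are equal. Hence $U_{aua}=U_{au}$. Every operator is therefore given by a word without repeated letters.

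*(2).* We show by induction on $\Delta\subseteq\Sigma$ that $\{U_w:w\in\Delta^*\}$ is finite. The empty case is trivial. Otherwise, let the word $u$ list $\Delta$, and choose $N\geq1$ with $U_{u^N}=U_{u^{N+1}}$. Since announcements only delete states, $U_{u^N}(M)$ is fixed by every $U_a$ with $a\in\Delta$.

If $w\in\Delta^*$ contains $u^N$ as a subsequence, monotonicity gives
$$U_{u^N}(M)=U_w(U_{u^N}(M))\preceq U_w(M)\preceq U_{u^N}(M),$$
so $U_w=U_{u^N}$. Otherwise, match $u^N$ greedily in $w$. This splits $w$ into fewer than $N|\Delta|$ matched letters and at most $N|\Delta|$ words, each of which omits a letter of $\Delta$. The induction hypothesis leaves finitely many possibilities for $U_w$.

*(3).* Consider valuations of the finitely many letters occurring in $\Phi$. The *type* of a state is $(\tau,(X_i)_i)$, where $\tau$ is its valuation and $X_i$ is the set of valuations of its $i$-successors. The type determines the truth of each $\varphi_a$. Let $C_w$ be the set of types realized in models of the form $U_w(M)$.

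We claim that $(\tau,(Y_i)_i)\in C_{wa}$ iff some $(\tau,(X_i)_i)\in C_w$ satisfies $\varphi_a$ and, for each $i$:

- $Y_i\subseteq X_i$;
- every member of $Y_i$ is the valuation of a type in $C_w$ satisfying $\varphi_a$;
- every member of $X_i\setminus Y_i$ is the valuation of a type in $C_w$ falsifying $\varphi_a$.

Necessity is immediate. For sufficiency, let $v$ realize $(\tau,(X_i)_i)$ after $w$. Take the disjoint union of its initial model and initial models witnessing the other required types. Add a fresh state $v'$ with valuation $\tau$. Its $i$-successors are the $i$-successors of $v$ that do not survive $w$, together with one chosen witness for each member of $X_i$.

Throughout $w$, the states $v$ and $v'$ have the same type. After $wa$, the type of $v'$ is $(\tau,(Y_i)_i)$. This proves the claim.

Thus $C_{wa}$ depends only on $C_w$ and $a$, and $L(\Phi)=\{w:C_w\neq\varnothing\}$ is regular. By the pumping lemma, an infinite factor-closed regular language contains all powers of some nonempty word. The hypothesis excludes this, so $L(\Phi)$ and the monoid are finite. ∎

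## 4 Dynamic properties

We now turn to announcements that continue forever.

### 4.1 Infinite conversations

**Definition 15.** A sequence $x\in\Sigma^\omega$ is an *infinite conversation* of $\Phi$ if all its prefixes are truthful at one pointed model of the class considered. The set of infinite conversations is $X(\Phi)$.

A set $X\subseteq\Sigma^\omega$ is an *effective subshift* if, for some computably enumerable set $F$ of nonempty words, $X$ consists of the sequences with no factor in $F$.

Since K and S5 are first-order definable, compactness gives
$$x\in X(\Phi)\iff\text{every prefix of }x\text{ belongs to }L(\Phi).\tag{$\dagger$}$$

**Theorem 16** (Infinite conversations). *Let $X\subseteq\Sigma^\omega$. Over K, and over S5 with $|G|\geq2$, the following are equivalent in either PAL or BPAL:*

1. *$X=X(\Phi)$ for some family $\Phi$.*
2. *$X=X(\Phi)$ for some faithful family $\Phi$.*
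3. *$X$ is an effective subshift.*

*Proof.* (2)⇒(1) is trivial. For (1)⇒(3), take $F=\Sigma^*\setminus L(\Phi)$. This set is decidable by Lemmas 5 and 6, and it defines $X(\Phi)$ by $(\dagger)$.

For (3)⇒(2), let a deterministic Turing machine halt exactly on the words in $F$. Put
$$L=\{w:\text{the machine halts on no factor of }w\text{ within }|w|\text{ steps}\}.$$
This language contains $\varepsilon$, is factor-closed, and is decidable in linear space. All prefixes of a sequence belong to $L$ iff the sequence has no factor in $F$. Theorem 12 and $(\dagger)$ now give (2). ∎

**Corollary 17.** *Over K, and over S5 with $|G|\geq2$, both in PAL and BPAL:*

1. *There are three formulas all of whose composites are self-refuting, but which can be truthfully announced forever at some pointed model, with every announcement changing the model.*
2. *There are two formulas that have an infinite conversation, although every computable infinite sequence has a prefix $w$ with $U_w=U_\bot$.*

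*Proof.* *(1).* Take the family from the proof of Theorem 13(1). By $(\dagger)$, an infinite square-free word is an infinite conversation. If an announcement $\varphi_a$ in it left the model unchanged, it could be truthfully repeated. This contradicts $aa\notin L(\Phi)$.

*(2).* There is a nonempty effective subshift of $\{0,1\}^\omega$ with no computable member (Cenzer et al., 2008). Apply Theorem 16 and $(\dagger)$. ∎

### 4.2 Stabilization

**Corollary 18** (Finite stabilization). *Over K, and over S5 with $|G|\geq2$, both in PAL and BPAL, there are two fixed formulas for which*
$$\{w\neq\varepsilon:U_w\text{ is finitely stabilizing}\}$$
*is $\Sigma^0_1$-complete. Hence finite stabilization of a given formula is also $\Sigma^0_1$-complete.*

*Proof.* Both problems are in $\Sigma^0_1$, because equality of two given operators is decidable by Lemma 2 and the decidability of validity.

Let $H\subseteq\mathbb N$ be $\Sigma^0_1$-complete. Apply Theorem 16 to the subshift $X\subseteq\{a,b\}^\omega$ with forbidden words $ba^nb$ for $n\in H$, and obtain a faithful family.

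If $w^\omega\in X$, all powers of $w$ are conversations, so they give distinct operators. If $w^\omega\notin X$, then $(\dagger)$ gives $U_{w^N}=U_\bot$ for all large $N$. Consequently, $U_{a^nb}$ is finitely stabilizing iff $(a^nb)^\omega\notin X$, which holds iff $n\in H$. The formulas $\theta_{a^nb}$ give the second assertion. ∎

## 5 Conclusion

Over K and multi-agent S5, we characterized the finite and infinite conversations of finitely many formulas, as well as the Rees quotients of free monoids that their announcements can generate. The finiteness theorem for one announcement extends to monotone families. It fails for arbitrary families, even when every composite is self-refuting.

Three questions remain. We do not know whether $\mathrm{LG}=\mathrm{NSPACE}(n)$, in which case the sets of conversations would be exactly the nonempty factor-closed context-sensitive languages. We have not determined the least modal depth needed in Theorem 13(1), which over K is at least two by Proposition 14(3). Finally, the embedding problem remains open for finitely generated monoids that are not Rees quotients of free monoids.
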